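# The Hoeffding Hierarchy of Label-Aware Kernels: Optimal Sample Complexity at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-aware kernel has *level* $D$ if it is a sum of terms that each involve at most $D$ training labels. The neural tangent kernel has level 0. Chen, He and Su (2020) constructed kernels of level 2 and proposed higher levels as a way to approach the performance of neural networks. We determine what each level can achieve. For fixed $D$ and fixed accuracy, every class of $M$ label systems, with arbitrary correlations and label noise, can be learned from $O(M^{1/(D+1)})$ examples by ridge regression with a positive semidefinite kernel of level $D$. This is optimal up to a constant factor. When $D$ grows, we prove an Occam's razor bound for arbitrary classes in which $D\log(n/D)$ replaces the sample size $n$, and the resulting threshold is again optimal. As a consequence, learning networks with $b$ bits of weights from polynomially many examples takes level $\Theta(b/\log b)$ in the worst case.

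## 1 Introduction

Very wide neural networks (NNs) trained by gradient descent behave like kernel regression with the neural tangent kernel (NTK) of Jacot et al. (2018). This kernel is fixed before any label is seen, and that has a large statistical cost. A *label-agnostic* kernel needs about $M$ examples to learn a class of $M$ orthogonal targets. An unrestricted learner needs only $O(\log M)$ examples for any class of that size.

Chen, He and Su (2020) proposed a scale between these extremes. They let the kernel depend on the labels and expanded this dependence by the decomposition of Hoeffding (1948). The expansion has a label-agnostic term, then terms involving one label, then terms involving two, and so on. Their label-aware NTKs stop at pairs, and they suggested that higher truncations would imitate NNs better. This leaves two questions. *How much does each additional level help? And how far up must one go before kernels can learn what networks represent?*

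In this paper we answer both questions in terms of worst-case sample complexity. Our first result is that each level takes one more root. At levels $0,1,2,\dots$, the number of examples needed for an arbitrary class of $M$ label systems is of order
$$M,\qquad M^{1/2},\qquad M^{1/3},\qquad\dots$$
(Theorem 2.1). The lower bound is a dimension count. The substance is that this count is the only obstruction, whatever the geometry of the class and whatever the label noise.

Our second result covers growing levels and infinite classes. At level $D$, the risk is bounded by the metric entropy of the class divided by $D\log(n/D)$, up to a term that vanishes as $n/D$ grows (Theorem 3.1). One level is therefore worth about $\log(n/D)$ bits. The proof treats each batch of labels as a unit vector and follows the von Neumann entropy of tensor products of these vectors. Section 4 draws the consequences for NNs.

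These results concern the statistical power of the hierarchy. Our kernels are designed for the class at hand, and are not efficiently computable when the class is exponentially large.

### 1.1 Related Work

**Limitations of label-agnostic kernels.** Dimension lower bounds at level 0 appear in Barron (1993) and Kamath et al. (2020), among others; see Hsu (2025) for an account. Wang (2026) treats label-based selection among several spans by pooling them. Our Lemma 1.1 is the same argument applied to Hoeffding components.

**Label-aware kernels.** Kernel alignment and kernel learning (Cristianini et al., 2001; Lanckriet et al., 2004) place no limit on the order of label dependence. Chen et al. (2020) prove that one of their kernels approximates the trained tangent kernel, and study generalization empirically. Han et al. (2026) consider a different budget, in which a fixed subset of labels may be used nonlinearly, and obtain sharp risks for smooth manifolds.

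**Low-degree estimation.** Polynomial estimators are usually analyzed for a specific planted model (Hopkins and Steurer, 2017; Schramm and Wein, 2022). Bounds that hold for every class (Blumer et al., 1987; Yang and Barron, 1999) use estimators of unrestricted degree. We are not aware of an earlier sharp trade-off between degree and sample size that holds for all classes.

**Techniques.** The proof of Theorem 3.1 applies the mixture bound of Yang and Barron (1999) to the information quantity of Holevo (1973). Finding a small increment in a chain rule is familiar from de Finetti theorems (Brandão and Harrow, 2013), and Bach (2023) relates von Neumann entropy to ridge regularization. We also use leave-one-out analysis (Zhang, 2003), doubly stochastic gradients (Dai et al., 2014), and the encoding of computations in a matrix, in the spirit of Valiant (1979).

### 1.2 Preliminaries

Inputs are drawn from a distribution $\mu$ on a Euclidean space. We assume that $\mu$ has no atoms. This can always be arranged by appending an independent uniform coordinate that the labels ignore. A *label system* is a measurable function $f$ with values in $[-1,1]$. The sample $S=(X,y)$ consists of $n$ i.i.d. pairs with $x_i\sim\mu$, $y_i\in\{\pm1\}$ and $\mathbb E[y_i\mid x_i]=f(x_i)$.

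We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm. The *risk* of a predictor $\hat f$ is its excess squared loss $\mathbb E\|\hat f-f\|^2$. For a class $\mathcal F$, let $\mathcal N(\mathcal F,\delta)$ be the least number of label systems that cover $\mathcal F$ to within $\delta$ in $L^2(\mu)$. The letters $c,C$ denote absolute constants.

A symmetric kernel has **level $D$** if
$$K(x,x';S)=\sum_{A\subseteq[n],\ |A|\le D}y_A\,K_A(x,x';X),\qquad y_A=\prod_{i\in A}y_i .$$
For binary labels, these are exactly the level-$D$ truncations of Chen et al. (2020). Throughout, "degree" means degree in the labels, with arbitrary measurable dependence on the inputs.

A *kernel machine* outputs $\hat f=\sum_i\alpha_iK(\cdot,x_i;S)$, where $\alpha$ is any function of $S$. *Kernel ridge regression* (KRR) takes $\alpha=(\mathbf K+\lambda I)^{-1}y$, where $\mathbf K$ is the kernel matrix.

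**Lemma 1.1 (Dimension count).** *Let $\pi$ be a finitely supported prior on label systems, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_\pi[f\otimes f]$ on $L^2(\mu)$. Every level-$D$ kernel machine has $\pi$-average risk at least $\sum_{k>r}\lambda_k$, where*
$$r=n\sum_{j\le D}\binom nj\le(n+1)^{D+1}.$$

For $M$ orthonormal targets, the risk is thus at least $1-r/M$. The lemma requires neither positive semidefiniteness nor a particular training rule. Proofs not given in the text are in the appendices.

## 2 Construction of Optimal Kernels at a Fixed Level

Fix $D\ge1$ and $\varepsilon\in(0,1)$, and set
$$\beta=\varepsilon/8,\qquad \delta_0=\frac{\beta^{(D+1)/2}}{2(D+1)}.$$

**Theorem 2.1 (Each level takes one more root).**

1. *Let $\mathcal F$ be any class with $|\mathcal F|\le M$, or more generally with $\mathcal N(\mathcal F,\delta_0)\le M$. Let $\lambda\ge0$ and*
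$$n\ge(C/\varepsilon)^{2D+4}\,M^{1/(D+1)}.$$
*There is a positive semidefinite kernel of level $D$, depending on $\mathcal F$ and $\mu$, for which KRR with parameter $\lambda$ has risk at most $\varepsilon$ on every $f\in\mathcal F$.*

2. *If a level-$D$ kernel machine has risk at most $\varepsilon$ on each of $M$ orthonormal label systems, then $n+1\ge((1-\varepsilon)M)^{1/(D+1)}$.*

Part 2 follows from Lemma 1.1. For Part 1, we first build an explicit kernel whose *features* have degree $D$, so that the kernel has level $2D$. We then halve the level.

### 2.1 A Label-Aware Kernel via Iterated Whitening

Let $\mathcal G$ be a list of $M$ label systems. A natural attempt is to give the kernel $g(x)g(x')$ a weight equal to a power of the empirical correlation between $g$ and the labels. This works for orthogonal classes. It fails in general, because many functions with correlation $1/2$ can outweigh the target until the power is of order $\log M$.

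Our remedy is to whiten after each multiplication. Put
$$m=\lceil 2M^{1/(D+1)}/\beta\rceil,\qquad L=\lceil\beta^{-(D+1)}\rceil,\qquad T=(D+1)L .$$
A *block* consists of $D$ batches $B_1,\dots,B_D$ of $m$ examples each. For a scalar or vector-valued function $h$, write
$$h^{[j]}=m^{-1/2}(h(x_i))_{i\in B_j},\qquad y^{[j]}=m^{-1/2}(y_i)_{i\in B_j}.$$
Let $C_j$ be the $M\times M$ matrix with entries $\langle g^{[j]},g'^{[j]}\rangle$, and let $c_j$ be the vector with entries $\langle g^{[j]},y^{[j]}\rangle$. Start from $G_0=\mathbf 1\mathbf 1^\top$ and $s_0=\mathbf 1$. With $\odot$ denoting the entrywise product, define
$$U_j=G_{j-1}\odot C_j,\qquad G_j=\Big(I+\tfrac{m^j}{M}U_j\Big)^{-1}U_j,\qquad s_j=\Big(I+\tfrac{m^j}{M}U_j\Big)^{-1}(s_{j-1}\odot c_j).\tag{1}$$
The inverted matrices involve no labels, so $s_j$ has degree $j$. Run (1) on $L$ disjoint blocks, indexed by $l$, and set
$$K^\star(x,x')=\frac1{TM}\sum_{l=1}^L\sum_{j=0}^D\sum_{g\in\mathcal G}m^{j+1}\,s_j^{(l)}(g)^2\,g(x)g(x').\tag{2}$$

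**Theorem 2.2 (An explicit distribution-free kernel).** *Let $n\ge(C/\varepsilon)^{D+3}M^{1/(D+1)}$. Run KRR with kernel $K^\star$ and $\lambda=m/\beta$ on the examples outside the blocks. For every $\mu$, the risk is at most $\varepsilon$ on every label system within distance $\delta_0$ of $\mathcal G$.*

The kernel $K^\star$ does not use $\mu$ and takes $\mathrm{poly}(n,M)$ arithmetic operations to evaluate.

The proof rests on a dichotomy. At stage $j$, either the whitened features already approximate the target, or a fixed fraction of the target's squared norm survives the next whitening. After $D+1$ whitenings, however, each member of $\mathcal G$ has squared norm at most $M/m^{D+1}$. So the first alternative must occur at some $j\le D$.

### 2.2 Halving the Level

Taking inner products of features doubles the degree. We avoid this by letting the linear system in KRR perform the multiplications.

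**Lemma 2.3 (Simulation of triangular systems).** *Let*
$$h(x)=k(x)^\top(I-N)^{-1}Zy,$$
*where $N$ is a strictly lower triangular $n\times n$ matrix, $Z$ is a fixed diagonal $0/1$ matrix, and $k\in L^2(\mu;\mathbb R^n)$. Suppose the entries of $N$ and $k$ have degree at most $D$. For all $\lambda\ge0$ and $\eta>0$, there is a positive semidefinite kernel of level $D$ whose KRR predictor satisfies $\|\hat f-h\|\le\eta$ almost surely.*

We apply the lemma to gradient descent on the features behind (2). The resulting kernel is less natural than $K^\star$, since it uses some training inputs to store intermediate values.

### 2.3 Understanding the Role of the Linear System

One might expect Theorem 2.1 to follow from a predictor that is itself a polynomial of degree $D+1$. In fact, at small error, polynomial predictors of fixed degree do not improve the exponent at all.

**Proposition 2.4.** *Let $\chi_1,\dots,\chi_M$ be orthonormal $\pm1$-valued functions, and let $\mathcal F=\{t\chi_i:|t|\le1,\ i\le M\}$. If a predictor of degree $q\ge1$ has risk at most $1/(4q^2)$ throughout $\mathcal F$, then $n\ge M$.*

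This class has $\mathcal N(\mathcal F,\delta)\le M\lceil1/\delta\rceil$. By Theorem 2.1, KRR at level 1 already learns it to any fixed accuracy from $O(\sqrt M)$ examples.

## 3 Occam's Razor for Growing Levels

The constant in Theorem 2.1 is exponential in $D$. Classes of networks are exponentially large, so they call for large $D$ and a different argument.

**Theorem 3.1 (Entropy bound).** *Let $\mathcal F$ be any class, let $\delta\ge0$, and let $1\le D\le n/8$. There is a predictor of degree at most $D$, depending on $\mathcal F$ and $\mu$, such that*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le C\left[\delta^2+\frac{\log\mathcal N(\mathcal F,\delta)}{D\log(n/D)}+\Big(\frac Dn\Big)^{1/3}\right].\tag{3}$$
*The same bound is attained by KRR with a positive semidefinite kernel of level $D$.*

The classical bound for unrestricted learners is $\delta^2+\log\mathcal N/n$. Applying it to only $D$ examples gives a predictor of degree $D$ with denominator $D$. Theorem 3.1 shows that the other $n-D$ examples supply a further factor of $\log(n/D)$ without raising the degree. This factor cannot be improved.

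**Corollary 3.2 (Capacity of a level).** *Fix $\varepsilon\in(0,1)$ and let $n/D$ exceed a constant depending on $\varepsilon$. Let $M^*$ be the largest $M$ such that every class of size $M$ is learned to risk $\varepsilon$ from $n$ examples by some level-$D$ kernel machine. Then*
$$\log M^*=\Theta_\varepsilon\big(D\log(n/D)\big).$$

*Proof.* The lower bound is (3) with $\delta=0$. For the upper bound, Lemma 1.1 gives $(1-\varepsilon)M^*\le n(en/D)^D\le(en/D)^{2D}$. ∎

## 4 Comparison with Neural Networks

**The level that suffices.** Theorem 3.1 applies to every architecture and every input distribution.

**Corollary 4.1.** *Fix $\varepsilon<1/2$ and $a>1$, and consider learning to risk $\varepsilon$ a class of networks with outputs in $[-1,1]$.*

1. *If the weights are described by $b$ bits and $n=\lceil b^a\rceil$, then level $O(b/\log b)$ suffices as $b\to\infty$.*
2. *Suppose there are $p$ real weights, and that their range and the Lipschitz constant of $w\mapsto f_w\in L^2(\mu)$ are polynomial in $p$. If $n=\lceil p^a\rceil$, then level $O(p)$ suffices as $p\to\infty$.*

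*Both orders are necessary, already for a single neuron.*

*Proof.* At a fixed scale, the entropies are $O(b)$ and $O(p\log p)$. The upper bounds follow from (3).

The functions $\cos(\pi\langle w,x\rangle)$ with $w\in\{0,1\}^b$ are orthonormal for uniform $x\in\{0,1\}^b$. The functions $\cos(2\pi\langle w,x\rangle)$ with $w\in\{1,\dots,p\}^p$ are orthogonal, with squared norm $1/2$, for uniform $x\in[0,1]^p$. Lemma 1.1 therefore forces $(n+1)^{D+1}\ge(1-\varepsilon)2^b$ and $(n+1)^{D+1}\ge(1-2\varepsilon)p^p$, respectively. ∎

**No fixed level matches gradient training.** Low levels fall behind even on a problem that an ordinary training rule solves.

**Proposition 4.2.** *Let $d$ be large and odd, let $x$ be uniform on $\{\pm1\}^d$, and let $f_w(x)=\operatorname{sign}\langle w,x\rangle$ for $w\in\{\pm1\}^d$. A threshold neuron trained by the perceptron rule, stopped at a uniformly random time, has risk at most $4d^2/n$. Every level-$D$ kernel machine with $(n+1)^{D+1}\le2^{d/4}$ has risk at least $c/\sqrt d$ on some $f_w$.*

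With $n=d^3$ examples, matching this neuron in squared loss thus requires level $\Omega(d/\log d)$.

## 5 Conclusion

We have shown that the Hoeffding hierarchy is strict, that its $D$-th level has sample exponent exactly $1/(D+1)$, and that its capacity is of order $D\log(n/D)$ bits. Several questions remain.

**Dependence on the accuracy.** We do not know whether $\mathrm{poly}(D/\varepsilon)\,M^{1/(D+1)}$ examples always suffice.

**Sample splitting.** The kernel $K^\star$ is built on one part of the sample and used on another, at twice the optimal level. It would be interesting to know whether positive semidefinite kernels used this way must pay that factor.

**Efficient implementations.** Recursion (1) enumerates the class. For structured classes, it may be possible to compute it implicitly.

## References

- W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
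- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.
- F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
- S. Chen, H. He and W. J. Su. Label-aware neural tangent kernel: Toward better generalization and local elasticity. *NeurIPS*, 2020.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.
- B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan and L. Song. Scalable kernel methods via doubly stochastic gradients. *NIPS*, 2014.
- X. Han, T. Zhang, Z. Zhang and Q. Yan. Nonlinear label budgets: How geometry determines prediction risk. arXiv:2612.39003, 2026.
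- F. Hiai and D. Petz. The proper formula for relative entropy and its asymptotics in quantum probability. *Comm. Math. Phys.*, 1991.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.*, 1973.
- S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.
- D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.
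- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.
- R. Wang. Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634, 2026.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

## A Technical Details

### A.1 Proof of Lemma 1.1

Given $X$, the predictor lies in the span of the $r$ functions $K_A(\cdot,x_i;X)$, whatever the labels are. The inputs are independent of $f\sim\pi$. The average squared distance from $f$ to a fixed subspace of dimension at most $r$ is at least $\sum_{k>r}\lambda_k$. ∎

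### A.2 Proof of Theorem 2.2

Fix $f$ within $\delta_0$ of $\mathcal G$, and let $\mathbb E_g$ denote the uniform average over $\mathcal G$. Consider one block. For the analysis only, add an independent batch $B_{D+1}$.

Let $V_j=(\mathbb R^m)^{\otimes j}$, with $V_0=\mathbb R$. For each label system $h$, define vectors in $V_j$ by $v_0(h)=\hat v_0=1$ and
$$u_j(h)=v_{j-1}(h)\otimes h^{[j]},\qquad \rho_j=\mathbb E_g\,u_j(g)u_j(g)^\top,\qquad Q_j=(I+m^j\rho_j)^{-1/2},$$
$$v_j(h)=Q_ju_j(h),\qquad \hat v_j=Q_j(\hat v_{j-1}\otimes y^{[j]}).$$
Induction and the identity $W^\top(I+aWW^\top)^{-1}=(I+aW^\top W)^{-1}W^\top$ show that (1) computes
$$G_j(g,g')=\langle v_j(g),v_j(g')\rangle,\qquad s_j(g)=\langle v_j(g),\hat v_j\rangle.$$

Each $Q_j$ is a contraction that depends only on inputs. Hence $\hat v_j$ has degree at most $j$, and
$$|v_j(h)|\le1,\qquad|\hat v_j|\le1,\qquad\mathbb E[\hat v_j\mid X]=v_j(f),\qquad\mathbb E_g\,v_j(g)v_j(g)^\top\preceq m^{-j}I.\tag{4}$$

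Write $v_j(g)g$ for the function $x\mapsto v_j(g)g(x)$ in $L^2(\mu;V_j)$. On this space, define the finite-rank operator $\tau_j$ by
$$\langle\xi,\tau_j\xi\rangle=m^{j+1}\,\mathbb E_g\langle\xi,v_j(g)g\rangle^2.$$
Let $\Pi_j$ be its spectral projection onto the eigenvalues greater than 1, and put
$$z_j=(I-\Pi_j)\big(v_j(f)f\big).$$
The next lemma is the dichotomy described in Section 2.1.

**Lemma A.1.** *For $0\le j\le D$, we have $\mathbb E\|z_j\|^2\le3\,\mathbb E|v_{j+1}(f)|^2$.*

*Proof.* Condition on the first $j$ batches and write $z=z_j$. Then
$$\langle z,v_j(f)f\rangle=\|z\|^2,\qquad\langle z,\tau_jz\rangle\le\|z\|^2.$$
Let $\zeta=z^{[j+1]}\in V_j\otimes\mathbb R^m$. Averaging over the new batch gives
$$\mathbb E\langle\zeta,u_{j+1}(f)\rangle=\mathbb E|\zeta|^2=\|z\|^2.$$
For each $g$, the quantity $\langle\zeta,u_{j+1}(g)\rangle$ is the mean of $m$ independent copies of $\langle z(x),v_j(g)\rangle g(x)$. Splitting its second moment into squared mean and variance, and using (4), we obtain
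$$m^{j+1}\,\mathbb E\langle\zeta,\rho_{j+1}\zeta\rangle\le\langle z,\tau_jz\rangle+m^j\,\mathbb E_x\mathbb E_g\langle z(x),v_j(g)\rangle^2\le2\|z\|^2.$$
For $W\succ0$, we have $\langle u,W^{-1}u\rangle\ge2\langle a,u\rangle-\langle a,Wa\rangle$. Take $W=I+m^{j+1}\rho_{j+1}$, $u=u_{j+1}(f)$ and $a=\zeta/3$. This gives
$$\mathbb E|v_{j+1}(f)|^2\ge\Big(\frac23-\frac39\Big)\|z\|^2.\qquad∎$$

We identify a positive semidefinite kernel $K$ with its integral operator, and write $\|\cdot\|_K$ for its RKHS norm. Define
$$J(K)=\inf_h\Big\{\|h-f\|^2+\frac{\|h\|_K^2}{T}\Big\}=\langle f,(I+TK)^{-1}f\rangle .$$

**Lemma A.2.** *There is a finite-dimensional feature map $\phi$ of degree at most $D$, depending only on $\mathcal G$, $\mu$ and the $L$ blocks, whose kernel $K^\circ$ satisfies*
$$K^\circ\preceq I,\qquad K^\circ\preceq K^\star,\qquad|\phi(x)|^2\le K^\star(x,x)\le m\ \text{ a.e.},\qquad\mathbb E\,J(K^\circ)\le5\beta .$$

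*Proof.* For $v\in V_j$ and $\xi\in L^2(\mu;V_j)$, let $v\cdot\xi$ be the function $x\mapsto\langle v,\xi(x)\rangle$. Note that $\|v\cdot\xi\|\le|v|\,\|\xi\|$.

**The features.** Let $(\lambda_k,\xi_k)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\tau_j$. For $x,x'$ outside a null set,
$$m^{j+1}\,\mathbb E_g\big[\langle\hat v_j,v_j(g)\rangle^2g(x)g(x')\big]=\sum_k\lambda_k\,(\hat v_j\cdot\xi_k)(x)\,(\hat v_j\cdot\xi_k)(x').\tag{5}$$
By (4), the diagonal of (5) is at most $m$. Take as features the functions $\hat v_j\cdot\xi_k$ with $\lambda_k>1$. Their kernel is dominated by (5). It is also at most $I$ as an operator, because $\xi\mapsto\hat v_j\cdot\xi$ is a contraction.

Concatenate these features over the $T$ pairs $(l,j)$, and divide by $\sqrt T$ to obtain $\phi$. Since $K^\star$ is the average of the $T$ kernels (5), the first three claims follow.

**Choice of a stage.** Let $a_j=\mathbb E|v_j(f)|^2$, so that $a_0=1$. The last inequality in (4) gives $|v_j(g)|^2\le M/m^j$ for every $g\in\mathcal G$. Induction gives
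$$|v_j(f)-v_j(g)|\le\sum_{i\le j}|(f-g)^{[i]}|.$$
Choosing $g$ within $\delta_0$ of $f$, we get
$$\sqrt{a_{D+1}}\le\sqrt{M/m^{D+1}}+(D+1)\delta_0\le\beta^{(D+1)/2}.$$
Hence $a_{j+1}\le\beta a_j$ for some $j\le D$. For the first such $j$, Lemma A.1 gives
$$a_j\ge\beta^D,\qquad\mathbb E\|z_j\|^2\le3\beta a_j.$$

**Approximation.** Let $w=\Pi_j(v_j(f)f)$. It depends only on inputs, and $\mathbb E\|w\|^2\le a_j$. The function $\hat v_j\cdot w$ is a combination of the stage-$j$ features with coefficient norm $\|w\|$. By (4) and Cauchy–Schwarz,
$$\mathbb E[\hat v_j\cdot w]=a_jf-\mathbb E[v_j(f)\cdot z_j],\qquad\big\|\mathbb E[v_j(f)\cdot z_j]\big\|^2\le3\beta a_j^2.$$
Now average over the independent blocks:
$$h=\frac1{La_j}\sum_{l=1}^L\hat v_j^{(l)}\cdot w^{(l)}.$$
Its squared bias is at most $3\beta$. Its variance is at most $1/(La_j)\le\beta$. Finally, $\mathbb E\|h\|_{K^\circ}^2/T\le1/(La_j)\le\beta$. ∎

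*Proof of Theorem 2.2.* By Lemma A.2, $\mathbb EJ(K^\star)\le5\beta$. Condition on the blocks. The assumption on $n$ leaves $n'\ge T\lambda$ examples.

Add an independent test example, and consider KRR on all $n'+1$ points. The leave-one-out residual at point $i$ equals the fitted residual divided by $\lambda[(\mathbf K+\lambda I)^{-1}]_{ii}$. This divisor is at least $\lambda/(\lambda+m)=1/(1+\beta)$. Exchangeability and the optimality of the ridge fit then give
$$\mathbb E(y-\hat f(x))^2\le(1+\beta)^2\inf_h\Big\{\mathbb E(y-h(x))^2+\frac{\lambda\|h\|_{K^\star}^2}{n'+1}\Big\}.$$
The infimum is at most 1, by taking $h=0$. It is also at most $\mathbb E(y-f(x))^2+J(K^\star)$. So the risk is at most $\mathbb EJ(K^\star)+3\beta\le\varepsilon$. ∎

### A.3 Proof of Lemma 2.3

Fix $X$ with distinct points. There are finitely many label vectors, so all limits below are uniform in $y$.

Replace the zero diagonal entries of $Z$ by a positive number so small that $h$ changes by at most $\eta/2$. Then $h=(Zk)^\top(I-Z^{-1}NZ)^{-1}y$. We may therefore assume that $Z=I$.

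Let $\Gamma=\operatorname{diag}(s,s^2,\dots,s^n)$, and define the symmetric matrix
$$W=\Gamma-N\Gamma-\Gamma N^\top.$$
For $i>j$, we have
$$(\Gamma^{-1/2}N\Gamma^{1/2})_{ij}=s^{(j-i)/2}N_{ij},\qquad(\Gamma N^\top\Gamma^{-1})_{ji}=s^{j-i}N_{ij}.$$
Hence, as $s\to\infty$,
$$\Gamma^{-1/2}W\Gamma^{-1/2}\to I,\qquad W\Gamma^{-1}\to I-N.$$
Choose $s$ so large that $W\succeq(\lambda+1)I$ and $\|k^\top\Gamma W^{-1}y-h\|\le\eta/2$ for every $y$.

List the coefficients of the polynomials $k_i(x)$ in a vector $u(x)$, which involves no labels. Then $\Gamma k(x)=B(y)u(x)$ for some matrix $B(y)$. Let $\kappa=\max_y\|B(y)\|_{\rm op}^2$. For $x,x'$ outside the sample, define
$$K(x_i,x_j)=(W-\lambda I)_{ij},\qquad K(x,x_i)=K(x_i,x)=(\Gamma k(x))_i,\qquad K(x,x')=\kappa\langle u(x),u(x')\rangle .$$
This kernel has level $D$, and its KRR predictor equals $k^\top\Gamma W^{-1}y$ almost everywhere. It is positive semidefinite because each of its quadratic forms can be written as
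$$a^\top(W-\lambda I)a+2a^\top B(y)u+\kappa|u|^2\ge(|a|-\sqrt\kappa\,|u|)^2.\qquad∎$$

### A.4 Proof of Theorem 2.1

Let $\mathcal G$ be a $\delta_0$-cover of $\mathcal F$, let $\phi$ be the feature map of Lemma A.2, and write $\Phi w=\langle w,\phi(\cdot)\rangle$. Then
$$K^\circ=\Phi\Phi^*,\qquad\|\Phi\|_{\rm op}\le1,\qquad\|\Phi\|_{\rm HS}^2\le m.$$

Put $p=\lceil15Tm/\beta\rceil$. After the blocks, reserve consecutive index sets $I_0,I'_0,\dots,I_{T-1},I'_{T-1}$ of size $p$, and one further index. The assumption on $n$ covers these $LDm+2Tp+1$ examples.

Since $\mu$ has no atoms, the last input can be mapped measurably to independent standard Gaussian vectors $\gamma_a$, one for each $a\in\bigcup_tI'_t$. Let $\psi_a=\Phi\gamma_a$. Starting from $h_0=0$, define
$$r_i=y_i-h_t(x_i)\quad(i\in I_t),\qquad b_a=\frac1{p^2}\sum_{i\in I_t}\psi_a(x_i)\,r_i\quad(a\in I'_t),\qquad h_{t+1}=h_t+\sum_{a\in I'_t}b_a\psi_a .$$
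This is a triangular system in the unknowns $r_i,b_a$, with coefficients of degree at most $D$. So $h_T$ has the form required by Lemma 2.3, and it suffices to show that $\mathbb E\|h_T-f\|^2\le6\beta$.

Condition on the blocks. Let $e_t=f-h_t$ and $u=p^{-1}\sum_{i\in I_t}r_i\phi(x_i)$. Then
$$h_{t+1}-h_t=\frac1p\sum_{a\in I'_t}\langle\gamma_a,u\rangle\,\Phi\gamma_a .$$
Given the past, $u$ has mean $\Phi^*e_t$ and total variance at most $(m/p)(1+\|e_t\|^2)$. In particular, $\mathbb E|u|^2\le2(1+\|e_t\|^2)$. Given $u$, each summand above has mean $\Phi u$ and variance
$$|u|^2\|\Phi\|_{\rm HS}^2+\|\Phi u\|^2\le2m|u|^2.$$
Therefore $e_{t+1}=(I-K^\circ)e_t+\nu_t$, where $\nu_t$ is a martingale difference with conditional variance at most $(5m/p)(1+\|e_t\|^2)$. Since $0\preceq K^\circ\preceq I$,
$$\mathbb E\|e_t\|^2\le\|(I-K^\circ)^tf\|^2+\frac{5m}p\sum_{s<t}\big(1+\mathbb E\|e_s\|^2\big).$$
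By induction, for $t\le T$ the left side is at most 2 and the last term is at most $\beta$. Finally, $(1-x)^{2T}\le(1+Tx)^{-1}$ on $[0,1]$, so $\mathbb E\|e_T\|^2\le J(K^\circ)+\beta$. Averaging over the blocks gives $6\beta$. ∎

### A.5 Proof of Proposition 2.4

Let $p_i(t)$ be the expectation of $\langle\hat f,\chi_i\rangle$ under the label system $t\chi_i$. This is a polynomial of degree at most $q$, and $|p_i(t)-t|\le1/(2q)$ on $[-1,1]$. Bernstein's inequality states that $|P'(0)|\le q\max_{[-1,1]}|P|$ for every polynomial $P$ of degree at most $q$. It gives $p_i'(0)\ge1/2$.

Let $\mathbb E_0$ refer to $f=0$. Differentiating the likelihood gives
$$p_i'(0)=\mathbb E_0\Big[\langle\hat f,\chi_i\rangle\sum_ky_k\chi_i(x_k)\Big]\le\big(n\,\mathbb E_0\langle\hat f,\chi_i\rangle^2\big)^{1/2}.$$
Squaring and summing over $i$ yields $M/4\le n\,\mathbb E_0\|\hat f\|^2\le n/4$. ∎

### A.6 Proof of Proposition 4.2

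The inputs have norm $\sqrt d$ and margin $1/\sqrt d$, so the perceptron makes at most $d^2$ mistakes (Novikoff, 1962). A uniformly random iterate therefore errs with probability at most $d^2/n$, and each error costs 4 in squared loss.

For uniform $w$, the operator $\mathbb E[f_w\otimes f_w]$ is diagonal in the Fourier basis, with eigenvalues $\widehat{\mathrm{Maj}}(A)^2$. If $d/4\le|A|\le d/2$, symmetry bounds the eigenvalue by $\binom d{|A|}^{-1}\le2^{-d/2}$.

For odd $k\le d$, the Fourier weight of majority at degree $k$ is at least the $k$-th Taylor coefficient of $\frac2\pi\arcsin$, which is of order $k^{-3/2}$ (O'Donnell, 2014, Section 5.3). These small eigenvalues thus sum to $\Omega(d^{-1/2})$. Removing $r\le2^{d/4}$ of them loses at most $2^{-d/4}$. Lemma 1.1 completes the proof. ∎

## B Proof of Theorem 3.1

### B.1 Reductions

**From polynomials to kernels.** A predictor of degree at most $D$ can be written as $k^\top y$ with $k$ of degree at most $D$. Lemma 2.3 with $N=0$ then gives the statement about KRR.

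**Bounded label systems.** Multiplying the labels by independent signs of mean $1/2$ turns a sample from $f$ into a sample from $f/2$. Given a predictor for $\mathcal F/2$, double it and average over these signs. This does not raise the degree, and it multiplies the risk by at most 4. So we may assume that the members of $\mathcal F$ and of its cover $\mathcal G$ are bounded by $1/2$. Write $M=|\mathcal G|$.

**Finite priors.** Predictors of degree at most $D$ form a Hilbert space with squared norm $\mathbb E_0\|\hat f\|^2$. Under each $f$, the likelihood ratio of the labels relative to $f=0$ lies in $[2^{-n},2^n]$. Each risk is therefore convex, continuous and coercive, and its sublevel sets are weakly compact.

Suppose that every finitely supported prior admits a predictor with average risk at most $b>0$. By the minimax theorem, the sublevel sets at height $2b$ have the finite intersection property. They then have a common point. It thus suffices to bound the average risk under a fixed, finitely supported prior $\pi$ on $\mathcal F$.

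### B.2 Matrix Inequalities

For positive definite matrices, let
$$H(\rho)=-\operatorname{tr}\rho\log\rho,\qquad\mathrm{KL}(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma).$$
On matrices of trace one, KL is nonnegative and additive under tensor products. We also use the operator monotonicity of the logarithm, and the inequality of Hiai and Petz (1991):
$$\mathrm{KL}(\rho\|\sigma)\le\operatorname{tr}\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})=\operatorname{tr}(\sigma\Lambda\log\Lambda),\qquad\Lambda=\sigma^{-1/2}\rho\sigma^{-1/2}.$$

For $\rho\succeq0$ and $\sigma\succ0$, define
$$P(\rho,\sigma)=\min_W\operatorname{tr}\big[(I-W)\rho(I-W)^\top+W\sigma W^\top\big]=\operatorname{tr}\rho(\rho+\sigma)^{-1}\sigma .$$
This is the trace of the parallel sum (Anderson and Duffin, 1969). It is the error of the best linear denoiser for a signal with second moment $\rho$ in noise with covariance $\sigma$. As a minimum of increasing linear functions, $P$ is monotone and superadditive in the pair $(\rho,\sigma)$. Moreover, $P(\omega\otimes\rho,\omega\otimes\sigma)=P(\rho,\sigma)$ whenever $\omega\succ0$ has trace one.

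We have
$$P(\rho,t\sigma)=t\operatorname{tr}\sigma\Lambda(\Lambda+t)^{-1},\qquad -x\log x=\int_0^\infty\Big(\frac x{x+t}-\frac x{1+t}\Big)dt.$$
For $\operatorname{tr}\rho=1$, the Hiai–Petz inequality therefore gives
$$-\mathrm{KL}(\rho\|\sigma)\ge\int_0^\infty\Big(\frac{P(\rho,t\sigma)}t-\frac1{1+t}\Big)dt.\tag{6}$$
When $\sigma=I$, both sides equal $H(\rho)$.

Finally, suppose that $\rho=\mathbb E\,aa^\top$ for a random vector $a$. Completing the square twice shows that, for every random vector $z$,
$$P(\rho,\sigma)\ge2\,\mathbb E\langle z,a\rangle-\mathbb E|z|^2-\big\|\mathbb E[za^\top]\,\sigma^{-1/2}\big\|_F^2.\tag{7}$$
Equality holds for $z=a-Wa$ with $W$ optimal, because then $\mathbb E[za^\top]=W\sigma$.

### B.3 The Total Information Is Small

Take $q=\lceil D/2\rceil$ batches of size $m=\lfloor n/D\rfloor\ge8$. Define the unit vectors
$$\Psi_j=y^{[1]}\otimes\cdots\otimes y^{[j]},\qquad\Psi_0=1.$$
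Given $X$ and $f$, the second moment of $y^{[j]}$ is
$$R_j(f)=f^{[j]}f^{[j]\top}+\Xi_j(f),\qquad\Xi_j(f)=\tfrac1m\operatorname{diag}\big(1-f(x_i)^2\big)_{i\in B_j}.$$
This matrix has trace one, and $\frac3{4m}I\preceq\Xi_j(f)\preceq\frac1mI$. The second moment of $\Psi_j$ is $\omega_j(f)=R_1(f)\otimes\cdots\otimes R_j(f)$. Put $\sigma_j=\mathbb E_\pi\omega_j(f)$, and consider the Holevo information
$$\mathcal I_j=\mathbb E_\pi\mathrm{KL}(\omega_j(f)\|\sigma_j)=H(\sigma_j)-\sum_{i\le j}\mathbb E_\pi H(R_i(f)).$$

**Lemma B.1.** $\ \mathbb E\,\mathcal I_q\le\log M+14\,q\,\delta^2\log m$.

*Proof.* Let $\sigma'=M^{-1}\sum_{g\in\mathcal G}\omega_q(g)$. Replacing $\sigma_q$ by $\sigma'$ in $\mathbb E_\pi\mathrm{KL}(\omega_q(f)\|\sigma_q)$ increases it by $\mathrm{KL}(\sigma_q\|\sigma')\ge0$. For each $f$, choose $g\in\mathcal G$ within $\delta$ of $f$. Since $\sigma'\succeq\omega_q(g)/M$,
$$\mathrm{KL}(\omega_q(f)\|\sigma')\le\log M+\sum_{j\le q}\mathrm{KL}(R_j(f)\|R_j(g)).$$

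Fix $j$. Write $R=R_j(f)$, $R'=R_j(g)$, $\theta=f^{[j]}$, $\theta'=g^{[j]}$, $\ell=|\theta-\theta'|$ and $\kappa=3/(4m)$. The integral representation of the logarithm gives
$$\mathrm{KL}(R\|R')+\mathrm{KL}(R'\|R)=\int_0^\infty\big\|(R+t)^{-1/2}(R-R')(R'+t)^{-1/2}\big\|_F^2\,dt .$$
Split the difference as
$$R-R'=\theta(\theta-\theta')^\top+(\theta-\theta')\theta'^\top+\big(\Xi_j(f)-\Xi_j(g)\big).$$
We have $\theta^\top(R+t)^{-1}\theta\le1/(1+t)$, and likewise for $\theta'$ and $R'$. So each of the first two terms contributes at most
$$\int_0^\infty\frac{\ell^2\,dt}{(1+t)(\kappa+t)}\le2\ell^2\log m.$$
The third term has squared Frobenius norm at most $\ell^2/m$, so it contributes at most $\ell^2/(m\kappa)=4\ell^2/3$. Combining the three terms,
$$\mathrm{KL}(R\|R')\le3\big(4\log m+\tfrac43\big)\ell^2\le14\,\ell^2\log m.$$
It remains to note that $\mathbb E\ell^2\le\delta^2$. ∎

### B.4 Prediction Error Forces Information to Grow

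Let $\mathcal V\subset L^2(\mu)$ be the finite-dimensional span of the support of $\pi$. Condition on the inputs of the first $j$ batches. Let $a=\Psi_j\otimes f$, which is random through $f\sim\pi$ and the labels, and define
$$\mathcal E_j(s)=P\big(\mathbb E\,aa^\top,\ s\,\sigma_j\otimes I_{\mathcal V}\big)\le\tfrac14 .$$

**Lemma B.2.** *For $j<q$, some predictor of degree at most $2j+1\le D$ has average risk at most $\mathbb E\,\mathcal E_j(1/m)$.*

*Proof.* Let $(\varphi_k)$ be an orthonormal basis of $\mathcal V$, and put
$$\bar Y=\frac1m\sum_{i\in B_{j+1}}y_i\sum_k\varphi_k(x_i)\,\varphi_k.$$
Given $f$ and the earlier batches, $\bar Y$ has mean $f$ and covariance at most $I/m$. So $\Psi_j\otimes\bar Y$ equals $a$ plus uncorrelated noise with second moment at most $\sigma_j\otimes I/m$.

Let $W$ attain $\mathcal E_j(1/m)$. Then $W(\Psi_j\otimes\bar Y)$ estimates $a$ with mean squared error at most $\mathcal E_j(1/m)$. Because $\Psi_j$ is a unit vector, $\Psi_j^\top\otimes I$ is a contraction that maps $a$ to $f$. Hence
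$$\hat f=(\Psi_j^\top\otimes I)\,W\,(\Psi_j\otimes\bar Y)$$
has the required degree and risk. ∎

**Lemma B.3.** *For $j<q$,*
$$\mathbb E[\mathcal I_{j+1}-\mathcal I_j]\ge\tfrac13\log m\cdot\mathbb E\,\mathcal E_j(1/m)-4m^{-1/3}.$$

*Proof.* Write $R=R_{j+1}(f)$ and $\Xi=\Xi_{j+1}(f)$. The partial trace of $\sigma_{j+1}$ over its last factor is $\sigma_j$. Hence
$$H(\sigma_{j+1})-H(\sigma_j)=-\mathrm{KL}(\sigma_{j+1}\|\sigma_j\otimes I).$$
By (6),
$$\mathcal I_{j+1}-\mathcal I_j\ge\int_0^\infty\Delta(t)\frac{dt}t,\qquad\Delta(t)=P(\sigma_{j+1},t\sigma_j\otimes I)-\mathbb E_\pi P(R,tI).\tag{8}$$
Since $\sigma_{j+1}=\mathbb E_\pi[\omega_j\otimes R]$, superadditivity shows that $\Delta(t)\ge0$ for every $t$.

**Removing the label noise of the new batch.** Let $\tau=\mathbb E_\pi[\omega_j\otimes f^{[j+1]}f^{[j+1]\top}]$, so that $\sigma_{j+1}=\tau+\mathbb E_\pi[\omega_j\otimes\Xi]$. Superadditivity gives
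$$P(\sigma_{j+1},t\sigma_j\otimes I)\ge P(\tau,\tfrac t2\sigma_j\otimes I)+\mathbb E_\pi P(\Xi,\tfrac t2I).$$
From $xs/(x+s)\ge x-x^2/s$, we get $P(\Xi,\frac t2I)\ge\operatorname{tr}\Xi-2/(mt)$. Taking $W$ to be the projection onto $f^{[j+1]}$ gives $P(R,tI)\le\operatorname{tr}\Xi+t$. The traces cancel, leaving
$$\Delta(t)\ge P(\tau,\tfrac t2\sigma_j\otimes I)-t-\frac2{mt}.\tag{9}$$

**Averaging over the new inputs.** Fix $s>0$. Let $z$ attain equality in (7) for $\mathcal E_j(s)$, so that $\mathbb E\|z\|^2\le1/4$. View $a$ and $z$ as random vector-valued functions of $x$, with $a(x)=\Psi_jf(x)$. Set
$$F(x,x')=\mathbb E\big[z(x)\,a(x')^\top\big]\,\sigma_j^{-1/2}.$$
Then
$$\mathcal E_j(s)=2\,\mathbb E\langle z,a\rangle-\mathbb E\|z\|^2-\frac1s\iint\|F(x,x')\|_F^2\,d\mu(x)\,d\mu(x').$$

The matrix $\tau$ is the second moment of $a^{[j+1]}$. Applying (7) with the test vector $z^{[j+1]}$ gives
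$$P(\tau,s\sigma_j\otimes I)\ge2\,\mathbb E\langle z^{[j+1]},a^{[j+1]}\rangle-\mathbb E|z^{[j+1]}|^2-\frac1{sm^2}\sum_{i,k\in B_{j+1}}\|F(x_i,x_k)\|_F^2 .$$
Now average over the inputs of $B_{j+1}$. The first two terms become their population versions. The pairs with $i\ne k$ contribute at most the double-integral term.

For the pairs with $i=k$, note that the coordinates of $\sigma_j^{-1/2}\Psi_j$ are orthonormal random variables. Bessel's inequality gives
$$\|F(x,x)\|_F^2\le\mathbb E|z(x)f(x)|^2\le\mathbb E|z(x)|^2.$$
These pairs thus contribute at most $1/(4ms)$, and
$$\mathbb E_{B_{j+1}}P(\tau,s\sigma_j\otimes I)\ge\mathcal E_j(s)-\frac1{4ms}.\tag{10}$$

**Integration.** For $t\in[m^{-2/3},m^{-1/3}]$, we have $t/2\ge1/m$. By (9), (10) and monotonicity,
$$\mathbb E\,\Delta(t)\ge\mathbb E\,\mathcal E_j(1/m)-t-\frac3{mt}.$$
Integrate this against $dt/t$ over the interval. In (8), the rest of the integral is nonnegative, which proves the lemma. ∎

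### B.5 Completing the Proof

Sum Lemma B.3 over $0\le j<q$, and use $\mathcal I_0=0$ together with Lemma B.1. For some $j<q$,
$$\mathbb E\,\mathcal E_j(1/m)\le\frac{3\log M}{q\log m}+42\,\delta^2+\frac{12\,m^{-1/3}}{\log m}.$$
Lemma B.2 provides a predictor of degree at most $D$ whose average risk satisfies this bound. Since $q\ge D/2$ and $m=\lfloor n/D\rfloor\ge8$, the reductions in Section B.1 give (3). ∎
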